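# THE SPECTRUM OF SAFE OBSERVATION CAPACITY: WHAT A FIXED LOSS BUDGET BUYS IN A LONG MATCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe observation capacity is the largest target-showdown mass that an agent can collect from a nominal opponent inside an exploitability budget. When the budget is charged hand by hand, a fixed total budget buys only a bounded number of showdowns beyond those that equilibrium play supplies. This paper charges the same budget to a whole match of $N$ hands and determines how much more it buys. In every finite perfect-recall two-player zero-sum game with hero-observable terminal cells, the capacity of a reachable target grows like $N^r$, up to a factor $\log^2N$. We find all exponents $r$ that occur. Below $2/3$ there are only $0$ and $1/2$. Between $2/3$ and $3/4$ they form a set whose closure has measure zero and Hausdorff dimension one. From $3/4$ to $1$ every rational occurs. An exploitable nominal opponent always gives $r=1$. Every exponent is attained against an equilibrium opponent in a one-bet poker game with a correlated deal. Censoring is necessary for this variety: when records reveal the opponent's sequence, $r$ is $0$, $1/2$ or $1$. Against an equilibrium opponent and at a sufficiently large fixed budget, the count attainable with high probability is either bounded or of order $N^{2^{-k}}$ for an integer $k\ge0$.

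## 1 INTRODUCTION

An agent that wants to see an opponent's cards may have to leave equilibrium, and leaving equilibrium risks money. Anonymous (2027) prices this risk with a linear program, LP-C. Its value $C(\varepsilon)$ is the largest probability of a target showdown, under a nominal opponent, among plans of exploitability at most $\varepsilon$. Lemma 5.4 of that paper gives $C(\varepsilon)\le C(0)+\rho\varepsilon$ for a shadow price $\rho$. Hence $N$ probes whose exploitabilities sum to $b$ collect at most

$$N\,C(0)+\rho\, b \tag{1}$$

target showdowns in expectation. For a target that equilibrium play never reaches, a longer match is worth nothing.

Such probes guarantee an expected total loss of at most $b$ against any opponent. Other strategies give the same guarantee. A risky bet can be covered by cheaper bets that watch for the deviation that would punish it, provided the agent stops when that deviation appears. The cheaper bets can be covered in turn. Let $C_N(b)$ be the largest expected number of target showdowns over *all* match strategies with this guarantee. It measures how far (1) can be improved.

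We show that $C_N(b)$ is $N^r$ up to logarithmic factors, and that the set of possible exponents is exactly

$$\mathcal E=\{0,1\}\cup\Big\{1-\frac1{2+2z}\ :\ z\in\mathbb Q_{\ge0},\ \ \operatorname{frac}(2^nz)\le z\ \text{ for all integers } n\ge0\Big\}, \tag{2}$$

where $\operatorname{frac}$ is the fractional part. For example, there is a poker game with three hero hands in which (1) is a constant and $C_N(b)$ grows like $N^{7/10}$. No game has exponent $3/5$.

Table 1: The growth exponents of capacity.

| Range of $r$ | Exponents that occur |
|---|---|
| $[0,2/3)$ | only $0$ and $1/2$ |
| $[2/3,3/4)$ | a set of rationals whose closure has measure zero and Hausdorff dimension one |
| $[3/4,1]$ | every rational |

All exponents below one come from equilibrium nominal opponents. These opponents pay no winnings that could finance a probe. They are also the null hypothesis that any certificate of a positive margin must reject, so the limits they impose carry over to nearby exploitable opponents (Corollary 7.4).

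The analysis has three parts.

- **We determine** the number of showdowns attainable with high probability against an equilibrium opponent, up to constant factors, at every budget between a large constant and $N$. One fixed probe with a stop-loss attains it, and no adaptive strategy has a better order (Theorem 5.3).
- **We classify** the exponents of $C_N(b)$. The optimal way to cover one bet by others traces an orbit of the doubling map, which yields the condition in (2) (Theorems 6.1 and 6.2).
- **We construct** a poker game for every exponent in $\mathcal E$, and prove that all exponents other than $0$, $1/2$ and $1$ require censored records (Theorems 7.1 and 7.3).

## 2 Related Work

The closest works are Anonymous (2027) and Guo (2026). Both define capacity for one hand and prove that it is concave and piecewise affine in the budget. Guo also proves sample-size lower bounds for adaptive observers whose plan in every hand obeys a value floor. Li & Huang (2026) likewise certify each deployed plan separately. We take the cell model, the identified set, and the identification of a probe's own value from Anonymous (2027).

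Safety over a whole match, and the practice of retreating to equilibrium when an account runs out, come from McCracken & Bowling (2004) and Ganzfried & Sandholm (2015). Müller et al. (2025) combine constant risk with linear gains against exploitable opponents, within the support of a minimax strategy. The case $r=1$ for exploitable opponents is a simple instance of these ideas. Our subject is play outside every equilibrium support when there are no winnings to reinvest. Our stopping score is an importance-weighted control variate, as in game evaluation (Burch et al., 2018). The converse uses a change of measure of the kind used for bandits with a protected baseline (Lattimore, 2015; Wu et al., 2016).

The nearest classification theorem concerns a different quantity. Minimax regret in finite partial monitoring has the four exponents $0,1/2,2/3,1$ (Bartók et al., 2014), and a continuum appears with infinite outcome spaces (Lattimore, 2022). The digit condition in (2) is classical in dynamics (Parry, 1960). Up to reflection it describes the bifurcation set of the doubling map with a hole, whose measure and dimension are known (Urbański, 1986; see also Kalle et al., 2018).

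## 3 Preliminaries

Fix a finite two-player zero-sum game with perfect recall, in sequence form (von Stengel, 1996). The hero chooses a plan $x$ in a polytope $X$, the opponent chooses $y$ in a polytope $Y$, and the hero's expected payoff is $x^TAy$. We shift payoffs so that the game value is $0$. A Nash plan $x^*$ then satisfies $x^{*T}Ay\ge0$ for all $y$.

After a hand the hero sees a *cell* $\kappa$ from a set $\mathcal K$ of size $K$. The cell is the hero's complete record. It determines the hero's sequence $a_\kappa$ and the payoff $u_\kappa$. In poker, a fold cell omits the opponent's hidden cards. Write $x_\kappa=x[a_\kappa]$. Let $m_\kappa(y)$ be the sum, over the terminals in $\kappa$, of the chance weight times the opponent's realization weight. Then $m_\kappa$ is linear, and

$$P_{x,y}(\kappa)=x_\kappa m_\kappa(y),\qquad x^TAy=\sum_\kappa x_\kappa m_\kappa(y)u_\kappa. \tag{3}$$

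This is the row scaling of Anonymous (2027, Lemma 6.2). Some plan has $x_\kappa=1$, so $m_\kappa(y)\in[0,1]$. The *support* of $x$ is $\{\kappa:x_\kappa>0\}$. Uniform behavior gives a plan $x^{\rm u}$ of full support. Put $R=\max_\kappa|u_\kappa|$.

Fix a *nominal opponent* $\bar y$ and write $\bar m=m(\bar y)$. It is an *equilibrium* if $x^TA\bar y\le0$ for all $x$, and *exploitable* otherwise. A cell is *null* if $\bar m_\kappa=0$, and $Z$ is the set of null cells. The *target* $T$ is any nonempty set of non-null cells. The main example is the set of showdowns that $\bar y$ can reach with specified private hands.

**Definition 3.1 (Match capacity).** A match has $N$ hands. Before hand $t$ the hero chooses $x_t\in X$ from a private seed and its earlier cells $\kappa_1,\dots,\kappa_{t-1}$. The opponent chooses $y_t\in Y$ from the complete history of the earlier hands. A hero strategy is *$b$-safe* if $\mathbb E\sum_{t\le N}x_t^TAy_t\ge-b$ against every opponent strategy. With $H=\#\{t:\kappa_t\in T\}$, set

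$$C_N(b)=\sup\{\mathbb E_{\bar y}H:\ \text{the hero strategy is $b$-safe}\}.$$

Thus $C_1(\varepsilon)=C(\varepsilon)$, and $C_N$ is the value of LP-C in the repeated game with the showdown count as objective. Our upper bounds use only opponents that repeat one plan. All results therefore also hold if the opponent observes less of the history.

Positive constants $c,C$ may change between occurrences. They depend on the game, $\bar y$, $T$, and any parameters declared fixed, but never on $N$.

## 4 What a Record Licenses

Throughout Sections 4 and 5, $\bar y$ is an equilibrium.

**Definition 4.1 (Licensing).** For $D\subseteq\mathcal K$, let

$$U(D)=\{y\in Y:m_j(y)=\bar m_j\text{ for all }j\in D\}$$

be the set identified by the cells in $D$. Let $\sigma(D)$ be the union of the supports of the plans $x$ with $\min_{y\in U(D)}x^TAy\ge0$. We say that $D$ *licenses* $\kappa$ if $\kappa\in\sigma(D)$.

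The map $\sigma$ is monotone. By averaging, one plan $x^D$ is nonnegative against $U(D)$ and has support exactly $\sigma(D)$. Licensed play has a dual certificate, and unlicensed play has an opponent that punishes it invisibly.

**Lemma 4.2 (Certificate and punishment).** *For every $D\subseteq\mathcal K$:*

*(a) there is $w^D\in\mathbb R^{\mathcal K}$, zero outside $D$, with $(x^D)^TAy\ge w^D\cdot(m(y)-\bar m)$ for all $y\in Y$;*

*(b) there are $y^D\in U(D)$ and $\gamma_D>0$ with $x^TAy^D\le-\gamma_D\sum_{\kappa\notin\sigma(D)}x_\kappa$ for all $x\in X$.*

Licensing assumes exact moments, whereas a match supplies only estimates. With total weight $n$ on a non-null cell, the hero detects deviations of size about $n^{-1/2}$. On a null cell it detects deviations of size about $n^{-1}$, because one occurrence refutes $\bar y$. Accordingly, put

$$\nu_j=1\ \text{ for } j\in Z,\qquad \nu_j=\tfrac12\ \text{ for } j\notin Z.$$

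At budget $N^s$, this suggests that weight $N^{e_j}$ on cell $j$ covers $N^{s+\nu_je_j}$ risky hands. For $s\in(0,1]$, consider the *exponent equation* for $e\in[s,1]^{\mathcal K}$:

$$e_\kappa=\max\Big\{s,\ \max_{D:\,\kappa\in\sigma(D)}\ \min\big\{1,\ \min_{j\in D}(s+\nu_je_j)\big\}\Big\}. \tag{4}$$

An empty minimum is $+\infty$ and an empty maximum is $-\infty$.

**Lemma 4.3 (Structure of the exponents).**

*(i) Equation (4) has a unique solution $e(s)$. It is continuous and nondecreasing in $s$.*

*(ii) Each $e_\kappa$ is piecewise affine with finitely many pieces. Each piece is the constant $1$ or has the form $a+\lambda s$, with $a\in\{0,1,\frac12,\frac14,\dots\}$ and rational $\lambda\ge1$.*

*(iii) The set $S=\sigma(\mathcal K)$ is the union of the supports of the best responses to $\bar y$. If $\kappa\notin S$, then $e_\kappa(s)=s$. If $\kappa\in S$, then $e_\kappa(s)\ge\min\{1,2s\}$.*

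## 5 The Match Budget

For $1<\beta\le N$, define

$$n_\kappa(\beta,N)=N^{e_\kappa(\log\beta/\log N)},\qquad n_T=\max_{\kappa\in T}n_\kappa,\qquad e_T=\max_{\kappa\in T}e_\kappa.$$

By Lemma 4.3, $\log n_T$ is a continuous piecewise linear function of $(\log\beta,\log N)$ with finitely many pieces. Changing $\beta$ by a bounded factor therefore changes $n_T$ by a bounded factor. The next two results show that these are the right counts.

**Proposition 5.1 (One probe and a stop-loss).** *Fix $\eta\in(0,1)$. There are $c,C$ and $\beta_0>1$ such that, whenever $\beta_0\le\beta\le N$, some $C\beta$-safe strategy satisfies*

$$P_{\bar y}\big(H\ge c\,n_T(\beta,N)\big)\ge1-\eta.$$

*The strategy repeats one probe until a running score crosses a threshold, and then plays $x^*$.*

**Proposition 5.2 (Converse for adaptive strategies).** *There is a constant $C$, depending only on the game and $\bar y$, such that every $b$-safe strategy satisfies, for all $1<\beta\le N$ and $q\ge1$,*

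$$P_{\bar y}\Big(\sum_{t\le N}x_{t,\kappa}>n_\kappa(\beta,N)\text{ for some }\kappa\Big)\le C\Big(\frac{qb}{\beta}+2^{-q}\Big).$$

The proof examines the first cell to exceed its allowance. At that moment the cells measured accurately enough do not license it, so Lemma 4.2(b) supplies a punishment that the hero is unlikely to have noticed.

**Theorem 5.3 (High-probability count).** *Let $\bar y$ be an equilibrium and fix $\eta\in(0,1)$. There are $c,C$ and $b_0>1$ such that, whenever $b_0\le b\le N$:*

*(a) some $b$-safe strategy has $P_{\bar y}(H\ge c\,n_T(b,N))\ge1-\eta$;*

*(b) every $b$-safe strategy has $P_{\bar y}(H>C\,n_T(b,N))\le\eta$.*

*For fixed $b\ge b_0$ and $N\to\infty$, the quantity $n_T(b,N)$ is bounded or of order $N^{2^{-k}}$ for an integer $k\ge0$.*

## 6 The Spectrum of Capacity Exponents

Capacity is an expectation, so the hero can spend a large budget with small probability. Up to logarithms, the best choice is the smallest budget that reaches the target at a linear rate. For an equilibrium $\bar y$, put

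$$s_T=\inf\{s\in(0,1]:e_T(s)=1\},\qquad r=1-s_T.$$

For an exploitable $\bar y$, put $r=1$.

**Theorem 6.1 (Growth of capacity).** *Fix a game, a nominal opponent, a target and $b>0$. For all sufficiently large $N$,*

$$c\,N^{r}\le C_N(b)\le C\,N^{r}\log^2N.$$

*If $r=0$, then $C_N(b)$ is bounded.*

**Theorem 6.2 (Spectrum).** *As the game, the nominal opponent and the target vary, the exponent $r$ takes exactly the values in the set $\mathcal E$ of (2).*

The doubling map enters through a change of variables. Take $s=s_T=1/(2+2z)$ and put $\mu=e/s-2$. A tight relation in (4) then sends $\mu$ to $\mu-1$ at a null cell and to $2\mu$ at a non-null cell. No cell can receive more than $N$ hands, so the orbit must stay at or below its starting value $2z$.

**Proposition 6.3 (Shape of the spectrum).** *The set $\mathcal E$ has the form stated in Table 1.*

## 7 Censoring and the Poker Examples

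Call a game *uncensored* if every cell determines the opponent's sequence. Poker with folded cards turned face up is an example.

**Theorem 7.1 (Uncensored games).** *In an uncensored game, $r\in\{0,\frac12,1\}$ for every nominal opponent and target.*

Without censoring, a bet that is punished by an unexpected action also exposes that action. With censoring, an unexpected fold can hide among expected folds, and a different hero hand may be needed to expose it. The following games use this effect.

**The games.** Take a finite set $V$ of hero hands and a distinguished hand $i_0$. Some hands may be marked *free*. A hand $i$ may have a *parent* $\pi(i)\ne i$, in which case it is marked *sharp* or *noisy*. The opponent's hand consists of an up-card and a hole card. Chance selects a deal from Table 2, over all $i\in V$, with probability proportional to its weight.

Table 2: The deals in which the hero holds $i$.

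| Up-card | Hole card | Weight | Hero's winning probability $p$ |
|---|---|---|---|
| $i$ | real | $1$ | $1$, or $3/4$ if $i$ is free |
| $i$ | mask | $1$ | $3/4$ |
| each $j$ with $\pi(j)=i$ | real | $1$ | $3/4$ |
| each noisy $j$ with $\pi(j)=i$ | mask | $1$ | $3/4$ |
| $\star_i$ | nuts | $\omega_i$ | $0$ |

Here $\omega_i$ is three times the number of deals of hand $i$ with $p=1$, plus twice the number with $p=3/4$.

Both players ante one chip. The hero sees only $i$, and folds or bets one chip. After a bet the up-card is turned over, and the opponent folds or calls. A fold hides the hole card. After a call both hands are shown, and a board card awards the pot to the hero with probability $p$.

The nominal opponent folds every mask and calls with everything else. The target is the showdown with the opponent's hand $(\star_{i_0},\text{nuts})$. The parent of a sharp hand blocks that hand's mask, so it recognizes an unexpected fold at once.

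**Lemma 7.2 (Exponent equation of the games).** *The nominal opponent is an equilibrium. All cells that follow a bet with hand $i$ have a common exponent $e_i$. Equation (4) reduces to $e_i=1$ for free hands, and otherwise to*

$$e_i=\min\big\{1,\ s+\max\{e_i/2,\ \nu(i)\,e_{\pi(i)}\}\big\}. \tag{5}$$

*Here $\nu(i)=1$ for sharp $i$ and $\nu(i)=1/2$ for noisy $i$. The last term is absent if $i$ has no parent. If $i_0$ is not free, then $C(0)=0$.*

**Theorem 7.3 (Attainment).**

*(a) Every positive $r\in\mathcal E$ is the exponent of one of these games with $C(0)=0$. Increasing one weight gives a game with $r=0$.*

*(b) Let $\Gamma_k$ have hands $0,\dots,k$, where only $0$ is free, each $i\ge1$ is noisy with parent $i-1$, and $i_0=k$. Then, for $1<b\le\sqrt N$,*

$$n_T(b,N)=b^2\,(N/b^2)^{2^{-k}}.$$

For the exponent $7/10$, take hands $1,2,3$ with parents $2,3,1$. Make hand $1$ sharp and the others noisy, and let $i_0=1$. For $s\le3/10$, the solution of (5) is $(10s/3,\ 7s/3,\ 8s/3)$. At budget $N^{3/10}$ the hero bets these hands on the order of $N$, $N^{7/10}$ and $N^{8/10}$ times. Running that strategy with probability of order $N^{-3/10}$ costs a constant and yields order $N^{7/10}$ showdowns in expectation.

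The same limits constrain certified exploitation. A *certificate at coverage $1-\alpha$* is a pair $(\hat x,\hat v)$, computed from the match, with $P_y(\hat x^TAy\ge\hat v)\ge1-\alpha$ for every fixed opponent $y$. This is the guarantee of LP-R in Anonymous (2027).

**Corollary 7.4 (Slow certification).** *Fix $k\ge1$, $b>0$ and $\alpha\in(0,1/2)$. In $\Gamma_k$, let $y_\Delta$ agree with $\bar y$ except that it folds $(\star_k,\mathrm{nuts})$ with probability $\Delta\in(0,1)$. Suppose a $b$-safe strategy and a certificate at coverage $1-\alpha$ satisfy $P_{y_\Delta}(\hat v>0)\ge1/2$. Then $N\ge c\,\Delta^{-2^k}$.*

Without a budget, $O(\Delta^{-2})$ hands suffice. Betting with hand $k$ earns a margin proportional to $\Delta$, and Hoeffding's inequality certifies it from the payoffs.

## A PROOFS

**Proof of Lemma 4.2.** (a) The linear program $\min_{y\in U(D)}(x^D)^TAy$ is feasible and has nonnegative value. Take $w^D$ to be optimal Lagrange multipliers for its constraints $m_j(y)=\bar m_j$, $j\in D$.

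(b) This is a form of strict complementarity (Goldman & Tucker, 1956). Let $y^1,\dots,y^p$ be the vertices of $U(D)$. Maximize $\sum_{\kappa\notin\sigma(D)}x_\kappa$ over $x\in X$ subject to $x^TAy^i\ge0$ for all $i$. The plan $x^*$ is feasible, and the value is $0$ by the definition of $\sigma(D)$. Duality gives $\lambda_i\ge0$ with

$$\sum_{\kappa\notin\sigma(D)}x_\kappa+\sum_i\lambda_i\,x^TAy^i\le0\qquad\text{for all }x\in X.$$

Add $x^TA\bar y\le0$. Then take $\gamma_D=(1+\sum_i\lambda_i)^{-1}$ and $y^D=\gamma_D(\bar y+\sum_i\lambda_iy^i)$. □

**Proof of Lemma 4.3.** Every solution of (4) has two properties.

- **(E1)** If $D$ licenses $\kappa$, then $e_\kappa\ge\min\{1,\min_{j\in D}(s+\nu_je_j)\}$.
- **(E2)** If $e_\kappa>s$, then some $D$ licenses $\kappa$ and satisfies $e_\kappa\le s+\nu_je_j$ for all $j\in D$. If also $e_\kappa<1$, then equality holds for some $j\in D$.

(i) The right side of (4) maps $[s,1]^{\mathcal K}$ continuously to itself, so a solution exists. Let $e,e'$ be solutions for any $s,s'$. Let $L=\max_je_j/e'_j$ be attained at $\kappa$, and suppose $L>\max\{1,s/s'\}$. Then $e'_\kappa<1$ and $e_\kappa\ge Ls'>s$. Take $D$ from (E2) for $e$. By (E1) for $e'$, some $j\in D$ has $e'_\kappa\ge s'+\nu_je'_j$. Therefore

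$$e_\kappa\le s+\nu_je_j<L(s'+\nu_je'_j)\le Le'_\kappa,$$

a contradiction. So $e\le\max\{1,s/s'\}\,e'$. This gives uniqueness, monotonicity and continuity.

(ii) Build a *tight chain* from $\kappa_0=\kappa$. While $s<e_{\kappa_i}<1$, use (E2) to choose $\kappa_{i+1}$ with

$$e_{\kappa_i}=s+\nu_{\kappa_{i+1}}e_{\kappa_{i+1}}. \tag{6}$$

Stop at a cell of exponent $s$ or $1$, or on revisiting a cell. Since $s>0$, a cycle must contain a non-null cell. Solving (6) around the cycle then gives a positive rational multiple of $s$.

In every case, substituting back along the chain expresses $e_\kappa(s)$ by an affine formula of the stated kind. There are finitely many chains, and hence finitely many formulas. Between consecutive points where two distinct formulas cross, continuity forces $e_\kappa$ to follow a single one.

(iii) By (3), $x^TAy=x^TA\bar y$ on $U(D)$ whenever $D$ contains the support of $x$. Hence $S$ is the union of the supports of the plans with $x^TA\bar y=0$, and $S\subseteq\sigma(S)$. No set licenses a cell outside $S$, so such a cell has exponent $s$. If $\kappa$ minimizes $e$ over $S$, then (E1) with $D=S$ gives $e_\kappa\ge\min\{1,s+e_\kappa/2\}$. Thus $e_\kappa\ge\min\{1,2s\}$. □

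**Proof of Proposition 5.1.** Write $n_\kappa=n_\kappa(\beta,N)\in[\beta,N]$.

*The probe.* Define a triple $(x^\kappa,w^\kappa,d^\kappa)$ for each cell. If $n_\kappa=\beta$, take $(x^{\rm u},0,R)$. Otherwise (E2) gives a set $D$ that licenses $\kappa$ and has $n_\kappa\le\beta n_j^{\nu_j}$ for all $j\in D$. In that case take $(x^D,w^D,0)$. Put $\ell_\kappa=n_\kappa/(KN)$ and

$$x=\sum_\kappa \ell_\kappa x^\kappa+\Big(1-\sum_\kappa \ell_\kappa\Big)x^*,\qquad w=\sum_\kappa \ell_\kappa w^\kappa,\qquad d=\sum_\kappa \ell_\kappa d^\kappa.$$

By Lemma 4.2(a), $x^TAy\ge w\cdot(m(y)-\bar m)-d$ for all $y$. The triples come from a finite list independent of $\beta$ and $N$, and $\kappa$ lies in the support of $x^\kappa$. Therefore

$$x_j\ge c\,\frac{n_j}N,\qquad |w_j|\le C\,\frac{\beta n_j^{\nu_j}}N,\qquad 0\le d\le\frac{R\beta}N. \tag{7}$$

*The score.* Give cell $j$ the score $g(j)=w_j/x_j-w\cdot\bar m-d$. By (3),

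$$\mathbb E_{x,y}\,g=w\cdot(m(y)-\bar m)-d\le x^TAy\qquad\text{for every }y. \tag{8}$$

By (7), $|g|\le C_1\beta$ for a constant $C_1$. Under $\bar y$ the score has mean $-d$. Null cells do not occur under $\bar y$, so its variance is at most

$$\sum_{j\notin Z}\frac{\bar m_jw_j^2}{x_j}\le\frac{C_2\beta^2}{N}$$

for a constant $C_2>0$. Put $\Lambda=R+\sqrt{2C_2/\eta}$. Play $x$ until the total score falls below $-\Lambda\beta$, and play $x^*$ afterwards.

*Safety.* Let $\tau\le N$ be the last hand played with $x$. On every path, $\sum_{t\le\tau}g(\kappa_t)\ge-(\Lambda+C_1)\beta$. The event $\{t\le\tau\}$ is determined before hand $t$. Applying (8) conditionally on the past and on $y_t$ gives

$$\mathbb E\sum_{t\le\tau}x^TAy_t\ge\mathbb E\sum_{t\le\tau}g(\kappa_t)\ge-(\Lambda+C_1)\beta$$

against every opponent. Later hands have nonnegative expected payoff.

*Yield.* Couple the match against $\bar y$ with $N$ independent hands of $(x,\bar y)$. The total drift of the score is at least $-R\beta$. By Kolmogorov's maximal inequality, the threshold is crossed with probability at most $C_2/(\Lambda-R)^2=\eta/2$.

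The number of target cells among the independent hands is binomial. By (7), its mean is at least $c\,n_T\ge c\beta$. By Chebyshev's inequality it falls below half its mean with probability at most $4/(c\beta)$. This is at most $\eta/2$ once $\beta_0$ is large. □

**Proof of Proposition 5.2.** Write $M_{t,j}=\sum_{i\le t}x_{i,j}$. Let $\tau$ be the first $t$ at which $M_{t,j}>n_j$ for some $j$, with $\tau=N$ if there is none. This is a stopping time for the hero's filtration $(\mathcal F_t)$, and

$$M_{\tau,j}\le n_j+1\le2n_j\qquad\text{for all }j. \tag{9}$$

It suffices to bound the probability of $E=\{M_{\tau,\kappa}>n_\kappa\}$ for each $\kappa$. This event is empty if $n_\kappa=N$, so assume $n_\kappa<N$.

*The alternative opponent.* Put $D=\{j:\beta n_j^{\nu_j}>n_\kappa\}$. By (E1), $D$ does not license $\kappa$. Fix $c_0\in(0,1/2]$ so small that

$$2Kc_0+16c_0^2\sum_{j\notin Z}\frac1{\bar m_j}\le1.$$

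Set $\xi=c_0\beta/n_\kappa\le1/2$, $h=\xi/q$, and $y=(1-h)\bar y+hy^D$. Let $\delta=m(y^D)-\bar m$. Then $\delta$ vanishes on $D$, and $-\bar m_j\le\delta_j\le1$ for all $j$. By the definition of $D$,

$$\xi\, n_j^{\nu_j}\le c_0\qquad\text{for }j\notin D. \tag{10}$$

*The event is unlikely under $y$.* Since $\bar y$ is an equilibrium, Lemma 4.2(b) gives $x^TAy\le-h\gamma_Dx_\kappa$ for every $x$. Safety against the fixed opponent $y$ yields

$$b\ge h\gamma_D\,\mathbb E_yM_{N,\kappa}\ge h\gamma_Dn_\kappa\,P_y(E)=\frac{c_0\gamma_D\beta}{q}\,P_y(E). \tag{11}$$

*Change of measure.* We have $m(y)\ge(1-h)\bar m$. So on $\mathcal F_t$, the law $P_{\bar y}$ has density $L_t=\prod_{i\le t}\bar m_{\kappa_i}/m_{\kappa_i}(y)$ with respect to $P_y$.

For $v\ge-1/(2q)$, the second derivative of $(1+v)^{-q}$ is at most $16q^2$. Indeed, $q(q+1)\le2q^2$, $(1+v)^{-q}\le2$, and $(1+v)^{-2}\le4$. Hence $(1+v)^{-q}\le1-qv+8q^2v^2$ on that range. Apply this with $v=h\delta_j/\bar m_j\ge-h$, and use $\sum_jx_{t,j}\delta_j=0$:

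$$\mathbb E_{\bar y}\Big[\Big(\frac{L_t}{L_{t-1}}\Big)^q\,\Big|\,\mathcal F_{t-1}\Big]=\sum_{j\notin Z}x_{t,j}\bar m_j\Big(1+\frac{h\delta_j}{\bar m_j}\Big)^{-q}\le1+I_t,$$

where

$$I_t=\xi\sum_{j\in Z}x_{t,j}\delta_j+8\xi^2\sum_{j\notin Z}x_{t,j}\frac{\delta_j^2}{\bar m_j}.$$

Thus $L_t^q\exp(-\sum_{i\le t}I_i)$ is a supermartingale under $P_{\bar y}$. Only cells outside $D$ contribute to $I_t$. By (9), (10) and the choice of $c_0$, we have $\sum_{t\le\tau}I_t\le1$ on every path.

Optional stopping gives $\mathbb E_{\bar y}L_\tau^q\le3$, so $P_{\bar y}(L_\tau>2)\le3\cdot2^{-q}$. Since $E\in\mathcal F_\tau$,

$$P_{\bar y}(E)\le2P_y(E)+3\cdot2^{-q}.$$

Insert (11) and sum over $\kappa$. There are finitely many sets $D$, so the constants $\gamma_D$ are bounded away from zero. □

**Proof of Theorem 5.3.** For (a), apply Proposition 5.1 with $\beta$ a small constant multiple of $b$. This changes $n_T$ by a bounded factor.

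For (b), take $q$ to be a large constant, and then $\beta=\min\{N,\Lambda b\}$ for a large constant $\Lambda$. The event in Proposition 5.2 then has probability at most $\eta/2$; it is empty if $\beta=N$. Outside that event the stopping time $\tau$ of the preceding proof equals $N$. By (3) and (9), the expected number of target cells up to $\tau$ is at most $2Kn_T(\beta,N)\le Cn_T(b,N)$. Markov's inequality proves (b).

For fixed $b$ and large $N$, the ratio $\log b/\log N$ lies in the first affine piece $a+\lambda s$ of $e_T$. Then $n_T=b^\lambda N^a$, and Lemma 4.3(ii) lists the possible values of $a$. □

**Proof of Theorem 6.1.** Running a $B$-safe strategy with probability $\min\{1,b/B\}$, and playing $x^*$ throughout otherwise, is $b$-safe. Both lower bounds use this mixture.

*Exploitable $\bar y$.* Mix a profitable plan with a little of $x^{\rm u}$ to obtain a full-support $x$ with $x^TA\bar y>0$. Play $x$ until the total payoff falls below $-\Lambda$, and then play $x^*$. This is $(\Lambda+R)$-safe.

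Against $\bar y$ the total payoff is a random walk with positive drift, so its infimum is almost surely finite. Choose $\Lambda$ so that the threshold is ever crossed with probability at most $1/4$. By the law of large numbers, $H\ge cN$ with probability at least $1/2$ for large $N$. Hence $cN\le C_N(b)\le N$.

*Equilibrium $\bar y$, lower bound.* Take $\eta=1/2$ and $\beta=\max\{\beta_0,N^{s_T}\}$ in Proposition 5.1. Then $n_T(\beta,N)=N$, and the mixture collects at least $cN/\beta\ge c'N^r$ in expectation.

*Equilibrium $\bar y$, upper bound.* By Lemma 4.3, $e_T$ has slope at least one on $(0,s_T)$ and equals one afterwards. So $e_T(s)\le s+r$ for all $s$, that is, $n_T(\beta,N)\le\beta N^r$.

Let $W=\max_{\kappa\in T}\sum_tx_{t,\kappa}\le N$. Proposition 5.2 with $q=\log_2N$ gives

$$P_{\bar y}(W>\beta N^r)\le\frac{C\log N}{\beta}\qquad\text{for }1<\beta\le N.$$

Integrating over $\beta$ yields $\mathbb E_{\bar y}H\le K\,\mathbb E_{\bar y}W\le CN^r\log^2N$.

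If $r=0$, Lemma 4.3(iii) shows that $T$ is disjoint from $\sigma(\mathcal K)$. The opponent $y^{\mathcal K}$ generates the same law of records as $\bar y$. Safety against it and Lemma 4.2(b) give $\mathbb E_{\bar y}H\le b/\gamma_{\mathcal K}$. □

**Proof of Theorem 6.2.** Attainment is Theorem 7.3(a), proved below. For necessity, assume $0<r<1$, so that $\bar y$ is an equilibrium. Put $s=s_T$ and choose $\kappa\in T$ with $e_\kappa(s)=1$. Lemma 4.3(iii) gives $\kappa\in S$ and $s\le1/2$. Lemma 4.3(ii) shows that $s$ is rational. Write $s=1/(2+2z)$ with rational $z\ge0$.

For $s'<s$ we have $s'<e_\kappa(s')<1$, so a tight chain from $\kappa$ at $s'$ has at least one step. There are finitely many chains. One of them, with one type of ending, therefore occurs along a sequence $s'\uparrow s$. By continuity its equations (6), and the equation at its end, hold at $s$.

Put $\mu_j=e_j(s)/s-2$. Lemma 4.3(iii) gives $\mu_j\in\{-1\}\cup[0,2z]$, and $\mu_\kappa=2z$. Equation (6) becomes

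$$\mu_{\kappa_{i+1}}=\mu_{\kappa_i}-1\ \text{ if }\kappa_{i+1}\in Z,\qquad \mu_{\kappa_{i+1}}=2\mu_{\kappa_i}\ \text{ otherwise}.$$

A cell with a successor has exponent greater than $s$, so its $\mu$ is nonnegative.

If the chain ends in a cycle, follow the cycle forever. If it ends at exponent $1$, its last value is again $2z$, and we repeat the sequence of values forever. In the remaining case it ends at $\mu=-1$. We obtain a sequence that starts at $2z$, subtracts one or doubles at each step, and stays in $[0,2z]$ except for a possible final term $-1$.

The term to which the $n$-th doubling is applied is congruent to $2^nz$ modulo one. It is nonnegative and its double is at most $2z$. Hence $\operatorname{frac}(2^nz)\le z$.

An infinite sequence contains infinitely many doublings, so this covers every $n\ge1$. If the sequence ends at $-1$ after $k$ doublings, then $2^{k+1}z$ is an integer, and $\operatorname{frac}(2^nz)=0$ for $n>k$. The case $n=0$ is immediate. Thus $r\in\mathcal E$. □

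**Proof of Proposition 6.3.** We include the standard digit argument for completeness. The map $z\mapsto1-1/(2+2z)$ is increasing and bi-Lipschitz on bounded intervals. It sends $0,\frac12,1$ to $\frac12,\frac23,\frac34$.

The condition in (2) holds for $z=0$ and for every $z\ge1$. It fails at $n=1$ for $0<z<1/2$. This proves the first and last rows of Table 1.

If $z<1-2^{-k}$ satisfies the condition, its binary expansion has no $k$ consecutive ones. The numbers with such an expansion form a compact null set. Taking the union over $k$ shows that the closure of the admissible $z<1$ is null.

Finally, fix $k\ge2$. Consider expansions that begin with $k$ ones and continue with blocks of length $k$, each starting with a zero. Every finite truncation $z$ that keeps the initial ones is admissible, because each proper shift is less than $1-2^{-k}\le z$. The closure of these truncations contains a self-similar set of dimension $(k-1)/k$. Let $k\to\infty$. □

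**Proof of Theorem 7.1.** We may assume that $\bar y$ is an equilibrium. Put $x=x^Z$, with support $S_0=\sigma(Z)$. We first show that

$$S_0\subseteq\sigma(S_0\cap Z). \tag{12}$$

Let $y\in U(S_0\cap Z)$, and fix behavioral strategies representing $y$ and $\bar y$. Let $y'$ behave as $y$ at the information sets reached with positive probability under $(x,y)$, and as $\bar y$ elsewhere. Then $x^TAy'=x^TAy$.

Consider an action that $y$ takes with positive probability at a reached information set. It leads with positive probability to some cell $j\in S_0$ with $m_j(y)>0$. This cell is not null, because $y\in U(S_0\cap Z)$. The cell determines the opponent's sequence, so $\bar y$ gives that sequence, and hence that action, positive probability.

Every action used by $y'$ is therefore used by $\bar y$. So $y'\in U(Z)$, and $x^TAy=x^TAy'\ge0$. This proves (12).

Let $\kappa$ minimize $e(s)$ over $S_0$. By (12) and (E1), $e_\kappa\ge\min\{1,s+e_\kappa\}$, so $e\equiv1$ on $S_0$. If $T$ meets $S_0$, then $r=1$.

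Otherwise every set that licenses a target cell contains a non-null cell. Then (4) gives $e_T(s)\le s+1/2$, so $s_T\ge1/2$. By Lemma 4.3(iii), either $s_T\le1/2$ or $s_T=1$. Hence $r$ is $1/2$ or $0$. □

**Proof of Lemma 7.2.** Consider a deal on which the opponent folds with probability $f$. The gain of betting over folding is $1+f+(1-f)(4p-2)$. This equals $3-f$ for $p=1$, equals $2$ for $p=3/4$, and equals $3f-1$ for $p=0$.

Let $f_i$ and $f_i^\star$ be the fold probabilities with $(i,\text{real})$ and $(\star_i,\text{nuts})$. Let $x_i$ be the probability of betting with $i$. By the choice of $\omega_i$, the gain over always folding is a fixed positive multiple of

$$\sum_{i\in V}x_i\big(3\omega_if_i^\star-f_i\,\mathbf 1\{i\text{ is not free}\}\big). \tag{13}$$

This vanishes at $\bar y$ for all $x$. So always folding attains the game value, $\bar y$ is an equilibrium, and (13) is proportional to the shifted payoff.

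The empty set licenses the cells in which the hero folds and the bet cells of free hands. These have exponent one. The bet cells of any one hand share a hero sequence, so they have the same licensing sets and the same exponent.

Let $i$ not be free. We claim that $D$ licenses its bet cells exactly when $f_i=0$ throughout $U(D)$. If $f_i=0$ there, betting only with $i$ is nonnegative by (13). Otherwise take $y\in U(D)$ with $f_i>0$ and reset every $f_j^\star$ to zero. This restores the nominal moments of the cells with up-card $\star_j$ and changes no other moment. The result lies in $U(D)$ and beats every plan with $x_i>0$. This proves the claim. With $D=\emptyset$ it gives $C(0)=0$ when $i_0$ is not free.

A licensing set must therefore contain a cell whose moment depends on $f_i$. These cells have up-card $i$ and hero hand $i$ or $\pi(i)$:

- The showdown cells with hole card real are non-null, and each alone forces $f_i=0$.
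- The opponent-fold cell of hand $i$ includes the mask and is non-null.
- The opponent-fold cell of hand $\pi(i)$ is non-null if $i$ is noisy. If $i$ is sharp, it is null and alone forces $f_i=0$.

The maximum over $D$ in (4) is thus attained at a singleton, and its value is the right side of (5). □

**Proof of Theorem 7.3.** By uniqueness in Lemma 4.3, it suffices to exhibit solutions of (5).

(a) Let $z$ satisfy the condition in (2). Define $\varphi(\mu)=\mu-1$ for $\mu\ge1$ and $\varphi(\mu)=2\mu$ for $0\le\mu<1$. Let $V$ be the forward orbit of $2z$, including $2z$.

The term to which the $n$-th doubling is applied lies in $[0,1)$ and is congruent to $2^nz$ modulo one. It therefore equals $\operatorname{frac}(2^nz)\le z$. So $V\subseteq[0,2z]$. Its elements have a common denominator, so $V$ is finite.

Use $V$ as the set of hero hands, with none free and $i_0=2z$. Give each $\mu\ne0$ the parent $\varphi(\mu)\ne\mu$, and make it sharp exactly when $\mu\ge1$. The hand $0$, if present, has no parent.

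For $s\le1/(2+2z)$, put $e_\mu=(2+\mu)s\le1$. For $\mu\ne0$, both branches of $\varphi$ give $s+\nu(\mu)e_{\varphi(\mu)}=e_\mu$. Also $s+e_\mu/2\le e_\mu$, with equality at $\mu=0$. So (5) holds, $e_T(s)=(2+2z)s$ on this range, and $r=1-1/(2+2z)$.

For $r=1$, take one free hand and one sharp, non-free child $i_0$. For $r=0$, take a single hand and increase $\omega_{i_0}$ by one. Betting then loses against $\bar y$, which remains an equilibrium, and Lemma 4.3(iii) gives $e_T(s)=s$.

(b) For $s\le1/2$, put $e_i=2s+2^{-i}(1-2s)$. Then $e_0=1$, $e_i\le e_{i-1}$, and $e_i=s+e_{i-1}/2$. So (5) holds. Substitute $s=\log b/\log N$. □

**Proof of Corollary 7.4.** Put $\eta=(1/2-\alpha)/2$. A $b$-safe strategy is also safe at any larger budget. Theorems 5.3(b) and 7.3(b) therefore give $P_{\bar y}(H>CN^{2^{-k}})\le\eta$, where $C$ is enlarged to cover small $N$.

No plan has positive value against $\bar y$, so $P_{\bar y}(\hat v>0)\le\alpha$. On records that are possible under $\bar y$, the likelihood ratio of $y_\Delta$ to $\bar y$ is $(1-\Delta)^H\ge1-\Delta H$. Hence

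$$\tfrac12\ge P_{y_\Delta}(\hat v\le0)\ge\mathbb E_{\bar y}\big[(1-\Delta)^H\,\mathbf 1\{\hat v\le0\}\big]\ge1-\alpha-\eta-C\Delta N^{2^{-k}}.$$

Thus $C\Delta N^{2^{-k}}\ge\eta$, which is the claim. □

## B CONCLUSION

Charging an exploitability budget to the match can raise capacity from a constant to $N^r$, up to logarithms, for exactly the exponents in (2). Against an equilibrium opponent, one fixed-point equation on the identified sets determines both this exponent and the count attainable with high probability. The constants depend on the game and can be large. The examples use correlated deals and designed winning probabilities. It remains open which exponents occur with a standard deck and hand ranking, and what the exact logarithmic factor in Theorem 6.1 is.
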